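# Momentum meets Transport: Sharp Limits for Underdamped Controlled Monte Carlo Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Overdamped Controlled Monte Carlo Diffusions (CMCD) admit, under mild conditions, a control with zero loss. The corresponding theory for the underdamped sampler was left open. We show that at fixed friction and time horizon this sampler has a loss floor that no control removes. In continuous time, every Rényi divergence between its forward and backward laws is bounded below by a static unbalanced transport cost, and under a finiteness condition this bound is the exact infimum. For the dynamics behind the published algorithm, and a source at finite KL divergence from the target, optimal training produces one Jordan–Kinderlehrer–Otto step from the source towards the target. If the source is Gaussian and the target is not sub-Gaussian, the continuous-time importance weights have infinite variance for every control.

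We then study the $K$-step algorithm, with a Gaussian source and Lipschitz scores, and find a sharp threshold. Controls of size $o(\sqrt K)$ inherit the KL floor as $K\to\infty$. Controls of any size much larger than $\sqrt K$ can exploit the discretisation and drive the KL loss to zero.

## 1 Introduction

A diffusion sampler moves a tractable density $\pi_0$ on $\mathbb R^d$ towards a target $\pi_T$ by matching a forward and a backward process. In CMCD (Vargas et al., 2024), one learned control enters both processes. For overdamped dynamics, Proposition 3.2 of that work provides a control that makes the two laws equal. The samples are then exact, and the normalising constant is estimated with zero variance.

Vargas et al. also use an underdamped variant, built on Geffner & Domke (2023), and report that it performs very well. Their Appendix D.6 leaves its foundations to future work. We determine how far the guarantees extend to this variant.

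**Underdamped CMCD.** Fix a horizon $T>0$ and a friction $\gamma>0$. Write $X=(Z,Y)$ for position and momentum, and $\mathcal N$ for the standard Gaussian density. We consider $dZ_t=Y_t\,dt$ together with

$$dY_t=\big(w_t(X_t)-\gamma(Y_t-\beta_t(Z_t))\big)dt+\sqrt{2\gamma}\,\overrightarrow dW_t,\qquad X_0\sim\pi_0\otimes\mathcal N,\tag{1a}$$

$$dY_t=\big(w_t(X_t)+\gamma(Y_t-\beta_t(Z_t))\big)dt+\sqrt{2\gamma}\,\overleftarrow dW_t,\qquad X_T\sim\pi_T\otimes\mathcal N.\tag{1b}$$

The arrows indicate forward and backward Itô integration. The path laws of (1a) and (1b) are $\mathbb P$ and $\mathbb Q$. The *force* $w$ is learned, and the field $\beta$ is fixed.

Algorithms 3 and 4 of Vargas et al. discretise the case $\beta=0$, $w=\nabla\ln\pi_t+u$, where $(\pi_t)$ is an annealing path and $u$ is the control. Optimising over $w$ therefore also optimises over annealing paths. The SDEs displayed in their Appendix D.6 correspond instead to $\beta=\nabla\ln\pi_t$, $w=u$. We keep $\beta$ general to cover both.

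Throughout, $\pi_0$ and $\pi_T$ are smooth, positive and bounded, and $\beta$ is smooth with bounded spatial gradient. A force is *admissible* if it is Borel and locally bounded, and neither equation in (1) explodes.

**Divergences and importance weights.** For $\alpha\in\mathbb R$ we use the nonnegative Rényi divergences

$$R_\alpha(\mathbb P,\mathbb Q)=\frac{1}{\alpha(\alpha-1)}\ln\int d\mathbb P^{\alpha}\,d\mathbb Q^{1-\alpha},\qquad R_1=D_{\rm KL}(\mathbb P\|\mathbb Q),\quad R_0=D_{\rm KL}(\mathbb Q\|\mathbb P).$$

The training loss, or ELBO gap, is $R_1$. The ratio of the estimated to the true normalising constant is $\mathcal I=d\mathbb Q/d\mathbb P$, and

$$\mathbb E_{\mathbb P}\,\mathcal I^p=\exp\big(p(p-1)R_{1-p}\big),\qquad p>1.\tag{2}$$

**Outline and contributions.** Section 2 lifts deterministic flows to forces for which $R_\alpha$ is explicit. Section 3.1 bounds $R_\alpha$ from below for every admissible force and every real $\alpha$. It also shows that the bound is sharp whenever one smooth Lipschitz flow has finite cost. The closest earlier results are the speed limits of Dechant & Sakurai (2019) and Sabbagh et al. (2023), which concern the mean only and come without a matching construction.

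Section 3.2 identifies the law that a trained sampler produces. Section 3.3 proves the $\sqrt K$ threshold for the discrete algorithm, with a Gaussian source and Lipschitz scores. Section 4 gives closed-form examples. The main proofs are in the appendices.

## 2 From flows to underdamped diffusions

Let $\mathcal V$ be the set of smooth fields $v:[0,T]\times\mathbb R^d\to\mathbb R^d$ with bounded spatial gradient and $v_0=v_T=0$. For $v\in\mathcal V$ with flow $\Phi_t$, put

$$A_v(z)=\gamma\int_0^T|v_t-\beta_t|^2(\Phi_t(z))\,dt,$$

$$\mathcal F_\alpha(v)=\frac1{\alpha(\alpha-1)}\ln\int\pi_0^\alpha\,\big((\pi_T\circ\Phi_T)\det\nabla\Phi_T\big)^{1-\alpha}e^{\alpha(\alpha-1)A_v}\,dz.$$

At the two remaining orders, set

$$\mathcal F_1(v)=D_{\rm KL}(\Phi_{T\#}\pi_0\|\pi_T)+\int A_v\,d\pi_0,\qquad \mathcal F_0(v)=D_{\rm KL}(\pi_T\|\Phi_{T\#}\pi_0)+\int A_v\circ\Phi_T^{-1}\,d\pi_T.$$

For $\alpha\le1$, let $m=m^v$ solve the transport equation with killing

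$$\partial_tm+\nabla\cdot(mv)=-(1-\alpha)\gamma|v-\beta|^2m,\qquad m_0=\pi_0.\tag{3}$$

Solving along characteristics gives $(m_T\circ\Phi_T)\det\nabla\Phi_T=\pi_0e^{-(1-\alpha)A_v}$. Hence, for $\alpha<1$,

$$\mathcal F_\alpha(v)=\frac{1}{\alpha(\alpha-1)}\ln\int m_T^\alpha\pi_T^{1-\alpha}\quad(\alpha\ne0),\qquad \mathcal F_0(v)=\int\pi_T\ln\frac{\pi_T}{m_T}.\tag{4}$$

**Proposition 2.1 (lifting a flow).** *Let $\alpha\le1$ and $v\in\mathcal V$. The force*

$$w=\nabla\ln m+\partial_tv+(v\cdot\nabla)v+\tfrac12(\nabla v+\nabla v^\top)(y-v)+\gamma(v-\beta)\tag{5}$$

*is admissible. If $\alpha<1$, then $R_\alpha(\mathbb P,\mathbb Q)=\mathcal F_\alpha(v)$. If $\alpha=1$, the time marginals of $\mathbb P$ are $m_t(z)\mathcal N(y-v_t(z))$.*

The proof is in Appendix B. The force (5) is affine in $y$ with symmetric Jacobian. It is therefore a gradient in $y$, as the CMCD parameterisation requires.

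**Remark 1 (time reversal).** The map $(Z_t,Y_t)\mapsto(Z_{T-t},-Y_{T-t})$ exchanges (1a) with (1b) and $\pi_0$ with $\pi_T$. It replaces $w_t(z,y)$, $\beta_t$ and $v_t$ by $w_{T-t}(z,-y)$, $-\beta_{T-t}$ and $-v_{T-t}$. It turns $R_\alpha$, $\mathcal F_\alpha$ and the quantity $V_\alpha$ below into their counterparts of order $1-\alpha$. Thus $\mathcal F_\alpha(v)$ is realised by an admissible force for every real $\alpha$.

## 3 The limits of momentum control

### 3.1 Connection to unbalanced optimal transport

Define the cost

$$c(z,z')=\inf\Big\{\gamma\int_0^T|\dot\omega_t-\beta_t(\omega_t)|^2dt:\ \omega_0=z,\ \omega_T=z'\Big\}.$$

For $\beta=0$ this is $|z-z'|^2/(2\tau)$, where $\tau:=T/(2\gamma)$.

A *test pair* consists of bounded Borel functions $f,g$ with $f(z)+g(z')\le c(z,z')$ almost everywhere. Write $\langle f\rangle_{s,\pi}=-s^{-1}\ln\int e^{-sf}d\pi$ and $\langle f\rangle_{0,\pi}=\int f\,d\pi$, and set

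$$V_\alpha=\sup_{\text{test pairs}}\big\{\langle f\rangle_{1-\alpha,\pi_0}+\langle g\rangle_{\alpha,\pi_T}\big\}.$$

**Theorem 3.1 (the loss floor).** *Let $\alpha\in\mathbb R$.*

1. *Every admissible force satisfies $R_\alpha(\mathbb P,\mathbb Q)\ge V_\alpha$.*
2. *If $\mathcal F_\alpha(v^0)<\infty$ for some $v^0\in\mathcal V$, then*
$$\inf_wR_\alpha(\mathbb P,\mathbb Q)=\inf_{v\in\mathcal V}\mathcal F_\alpha(v)=V_\alpha.$$
*The first infimum may be restricted to smooth forces that are gradients in $y$. The second may be restricted to fields equal to $v^0$ outside a compact set.*

The hypothesis in part 2 always holds for $0<\alpha<1$. For $\beta=0$ it holds, with $v^0=0$, whenever $R_\alpha(\pi_0,\pi_T)<\infty$.

The lower bound uses the fact that $Z$ has finite variation. Forward and backward integrals of functions of $Z$ coincide, so $w$ cancels from a suitable product of forward and backward martingales. Sharpness follows by mixing flows and applying a minimax theorem. See Appendix C.

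**Remark 2 (Hellinger distance).** Take $\alpha=\frac12$ and $\beta=0$, and optimise over constants added to $f$ and subtracted from $g$. Theorem 3.1 becomes

$$\inf_w\int\big(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q}\big)^2=\sup_{\text{test pairs}}\Big\{\int(1-e^{-f/2})\,d\pi_0+\int(1-e^{-g/2})\,d\pi_T\Big\}.$$

The right side is the dual form of the squared Gaussian Hellinger–Kantorovich distance of Liero et al. (2018), for the metric $|z-z'|/(2\sqrt\tau)$.

### 3.2 Training computes a proximal step

Let $\mathcal T_c$ be the optimal transport cost associated with $c$, and define

$$J(m)=D_{\rm KL}(m\|\pi_T)+\mathcal T_c(\pi_0,m).$$

For $\beta=0$ the last term is $\mathcal W_2^2(\pi_0,m)/(2\tau)$. Minimising $J$ is then one step, of length $\tau$, of the scheme of Jordan et al. (1998).

**Corollary 3.2 (what the sampler learns).** *Suppose $\mathcal F_1(v^0)<\infty$ for some $v^0\in\mathcal V$. Then $J$ has a unique minimiser $m^*$, and $\inf_wD_{\rm KL}(\mathbb P\|\mathbb Q)=J(m^*)$. Every admissible force satisfies*

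$$D_{\rm KL}\big(\mathrm{Law}_{\mathbb P}(Z_T)\,\|\,m^*\big)\le D_{\rm KL}(\mathbb P\|\mathbb Q)-J(m^*).$$

*The floor $J(m^*)$ vanishes if and only if the flow of $\beta$ carries $\pi_0$ to $\pi_T$. If $\beta=0$ and $0<D_{\rm KL}(\pi_0\|\pi_T)<\infty$, then $m^*\ne\pi_T$.*

In the last case, training to optimality drives the unweighted samples to a law different from the target.

### 3.3 Discrete time: a threshold at $\sqrt K$

Let $\beta=0$, $h=T/K$, $t_k=kh$ and $F_k=\nabla\ln\pi_{t_k}$. The forward chain of Vargas et al., with uniform steps, starts from $\pi_0\otimes\mathcal N$ and iterates

$$\begin{aligned}Y_k'&=Y_k+h\big(u_k(Z_k,Y_k)-\gamma Y_k\big)+r_k,\\ Z_{k+1}&=Z_k+hY_k'+\tfrac{h^2}2F_k(Z_k),\\ Y_{k+1}&=Y_k'+\tfrac h2\big(F_k(Z_k)+F_k(Z_{k+1})\big).\end{aligned}\tag{6}$$

The backward chain starts from $\pi_T\otimes\mathcal N$. It inverts the last two lines, which form a leapfrog step, and then sets

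$$Y_k=Y_k'-h\big(u_k(Z_k,Y_k')+\gamma Y_k'\big)+r_k'.\tag{7}$$

In their respective chains, the $r_k$ and the $r_k'$ are independent centred Gaussians with covariance $2\gamma hI$. Let $\mathcal L_K(u)$ be the KL divergence of the forward law from the backward law. The controls of *size* $\Lambda$ form the class

$$\mathcal U(\Lambda)=\big\{u\text{ Borel}:\ |u_k(z,y)-u_k(z,y')|\le\Lambda|y-y'|,\ \ |u_k(z,0)|\le\Lambda(1+|z|)\big\}.$$

**Theorem 3.3 (sharp threshold).** *Assume that $\pi_0$ is Gaussian and that $\sup_t\big(|\nabla\ln\pi_t(0)|+\mathrm{Lip}(\nabla\ln\pi_t)\big)<\infty$. Let $K\to\infty$ and $\Lambda_K\to\infty$, with all other data fixed.*

1. *If $\Lambda_K/\sqrt K\to0$, then $\inf_{\mathcal U(\Lambda_K)}\mathcal L_K\to J(m^*)$. Along any asymptotically minimising sequence, the law of $Z_K$ converges weakly to $m^*$.*
2. *If $\Lambda_K/\sqrt K\to\infty$, then $\inf_{\mathcal U(\Lambda_K)}\mathcal L_K\to0$.*

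*Both statements remain true if the controls are required to be gradients in $y$.*

The construction for part 2 (Appendix D) adds two terms that change sign at every step. One shifts the momentum by a small amount $\delta$. The other is linear in $y$, with slope of order $1/\delta$. Since (6) and (7) evaluate the control on opposite sides of the shift, the product of the two terms acts like a learned field $\beta$. The required size is $\max(\delta/h,1/\delta)$, which is smallest at $\delta=\sqrt h$.

**Remark 3 (further related work).** For $\alpha=1$ and $\beta=0$, the lower bound is a form of the entropy production bound of Dechant & Sakurai (2019). Sabbagh et al. (2023, eq. (26)) extend that bound to momentum-dependent reversible forces. Both works note that equality generally fails. Theorem 3.1 shows that the bound is the exact infimum over the forces available to CMCD, and it treats all other orders $\alpha$.

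For overdamped dynamics driven by a potential, Aurell et al. (2011) and Chen et al. (2020) link minimal work to optimal transport. The former also derive optimality equations for the variance of Jarzynski's estimator. Blessing et al. (2025) prove a likelihood formula for degenerate noise and learn the two drifts separately, a setting to which our lower bound does not apply.

Several of our tools have precedents. These include escorting by a flow (Vaikuntanathan & Jarzynski, 2008), exponential tilting (Dechant & Sasa, 2020), Hamilton–Jacobi duality (Bobkov et al., 2001) and the creation of effective forces by fast oscillation (Meerkov, 1980).

## 4 Examples

We work in continuous time with $\beta=0$. Truncating both members of a pair to $[-n,n]$ preserves $f+g\le c$, because $c\ge0$. By monotone and dominated convergence, the unbounded pairs below may therefore be used in Theorem 3.1.

**A shifted Gaussian.** Let $\pi_0=\mathcal N(0,I)$ and $\pi_T=\mathcal N(\theta,I)$. The pair $f=-a\cdot z-\tau|a|^2/2$, $g=a\cdot z'$ gives $V_\alpha\ge a\cdot\theta-(1+\tau)|a|^2/2$. Translating by $b$ at nearly constant speed gives $\mathcal F_\alpha$ arbitrarily close to $|\theta-b|^2/2+|b|^2/(2\tau)$. Optimising over $a$ and $b$ yields, for every $\alpha$,

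$$\inf_wR_\alpha=\frac{|\theta|^2}{2(1+\tau)},\qquad \inf_w\mathrm{Var}(\mathcal I)=e^{|\theta|^2/(1+\tau)}-1,\qquad m^*=\mathcal N\Big(\frac{\tau\theta}{1+\tau},I\Big).$$

With a unit shift in each coordinate and fixed $\tau$, the optimal variance is exponential in $d$.

**Heavy tails.** Let $\pi_0$ be Gaussian with largest covariance eigenvalue $s_0^2$. Let $p>1$ and $\lambda>ps_0^2+\tau$. By Cauchy–Schwarz,

$$f=-\frac{|z|^2}{2(\lambda-\tau)},\qquad g=\frac{|z'|^2}{2\lambda}$$

satisfy $f+g\le c$, and $\langle f\rangle_{p,\pi_0}$ is finite. By (2) and Theorem 3.1,

$$\mathbb E\,\mathcal I^p<\infty\quad\Longrightarrow\quad\int e^{(p-1)|z|^2/(2\lambda)}\,d\pi_T<\infty.\tag{8}$$

The funnel of Neal (2003), one of the CMCD benchmarks, has $\int e^{\varepsilon|z|^2}d\pi_T=\infty$ for every $\varepsilon>0$. On this target every moment of $\mathcal I$ of order $p>1$ is infinite, for every admissible force, friction and horizon.

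**A critical horizon.** Let $\pi_0=\mathcal N(0,s_0^2I)$ and $\pi_T=\mathcal N(0,s_1^2I)$. Some admissible force has $\mathbb E\,\mathcal I^p<\infty$ if and only if

$$(p-1)s_1^2<ps_0^2+\tau.$$

The reverse strict inequality is excluded by (8). At equality, the same pair gives

$$V_{1-p}\ge\frac d{2p}\ln\Big(1-\frac{ps_0^2}{\lambda-\tau}\Big)-\frac d{2(p-1)}\ln\Big(1-\frac{(p-1)s_1^2}\lambda\Big)\longrightarrow\infty\quad\text{as }\lambda\downarrow ps_0^2+\tau.$$

For sufficiency, use linear flows with $\Phi_T(z)=rz$, where $r=1+\tau/(ps_0^2)$. Here $A_v(z)/|z|^2$ is a constant that can be made arbitrarily close to $(r-1)^2/(2\tau)$. In that limit, the coefficient of $|z|^2/2$ in the exponent defining $\mathcal F_{1-p}$ is $r\big((p-1)/s_0^2-pr/s_1^2\big)$, which is negative.

## 5 Discussion

For the dynamics behind underdamped CMCD, the ratio $T/\gamma$ limits what any continuous-time control can achieve. The KL floor tends to zero as $T/\gamma\to\infty$. Since Vargas et al. also train the friction and the step size, our results describe the sampler at each fixed value of these parameters.

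The analysis suggests a small change to the method: learn $\beta$ as well. Choosing $\beta=v$ makes $A_v=0$ and removes the transport cost.

Theorem 3.3 is asymptotic and concerns the KL loss. We do not determine the limit when $\Lambda_K$ is proportional to $\sqrt K$, or the optimal moments of the discrete weights.

## References

- E. Aurell, C. Mejía-Monasterio, P. Muratore-Ginanneschi. Optimal protocols and optimal transport in stochastic thermodynamics. *Phys. Rev. Lett.* 106, 2011.
- D. Blessing, J. Berner, L. Richter, G. Neumann. Underdamped diffusion bridges with applications to sampling. *ICLR*, 2025.
- S. Bobkov, I. Gentil, M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.* 80, 2001.
- Y. Chen, T. Georgiou, A. Tannenbaum. Stochastic control and nonequilibrium thermodynamics: fundamental limits. *IEEE Trans. Automat. Control* 65, 2020.
- A. Dechant, Y. Sakurai. Thermodynamic interpretation of Wasserstein distance. arXiv:1912.08405, 2019.
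- A. Dechant, S. Sasa. Fluctuation–response inequality out of equilibrium. *PNAS* 117, 2020.
- T. Geffner, J. Domke. Langevin diffusion variational inference. *AISTATS*, 2023.
- R. Jordan, D. Kinderlehrer, F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.* 29, 1998.
- M. Liero, A. Mielke, G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.* 211, 2018.
- S. Meerkov. Principle of vibrational control: theory and applications. *IEEE Trans. Automat. Control* 25, 1980.
- R. Neal. Slice sampling. *Ann. Statist.* 31, 2003.
- R. Sabbagh, O. Movilla Miangolarra, T. Georgiou. Wasserstein speed limits for Langevin systems. arXiv:2312.07788, 2023.
- M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.
- S. Vaikuntanathan, C. Jarzynski. Escorted free energy simulations: improving convergence by reducing dissipation. *Phys. Rev. Lett.* 100, 2008.
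- F. Vargas, S. Padhy, D. Blessing, N. Nüsken. Transport meets variational inference: Controlled Monte Carlo Diffusions. *ICLR*, 2024. arXiv:2307.01050.
- C. Villani. *Optimal Transport: Old and New.* Springer, 2009.

## A Test pairs

Adding an affine function of time to a path shows that $\sqrt c$ is Lipschitz. By Gronwall's lemma, $c$ vanishes exactly on the graph of the time-$T$ flow of $\beta$, which is a bijection.

**Lemma A.1.**

(a) *Every test pair is dominated almost everywhere by a Lipschitz test pair.*

(b) *For each Lipschitz test pair and each $\varepsilon>0$, there is a bounded, locally Lipschitz field $\eta$ on $[0,T]\times\mathbb R^d$ such that every Lipschitz path $\omega$ satisfies*

$$\int_0^T\Big(\eta\cdot(\dot\omega_t-\beta)-\frac{|\eta|^2}{4\gamma}\Big)(t,\omega_t)\,dt\ge f(\omega_0)+g(\omega_T)-\varepsilon.\tag{9}$$

*If $\beta=0$, then $\eta$ is globally Lipschitz.*

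*Proof.* (a) Since $c$ is continuous, $f+g\le c$ holds at all pairs of Lebesgue points. Put $\bar g(z')=\inf_z[c(z,z')-f(z)]$, with $z$ ranging over the Lebesgue points of $f$. Put $\bar f(z)=\inf_{z'}[c(z,z')-\bar g(z')]$. These functions dominate $g$ and $f$ at Lebesgue points and satisfy $\bar f+\bar g\le c$.

They are bounded, because $c$ has infimum zero in either variable. In both infima, $c$ can be replaced by $\min(c,C)$ for a large constant $C$. This truncated cost is Lipschitz, hence so are $\bar f$ and $\bar g$.

(b) Define

$$S_t(z)=\sup_\zeta\Big\{g(\omega_T)-\gamma\int_t^T|\zeta_s|^2ds:\ \dot\omega_s=\beta_s(\omega_s)+\zeta_s,\ \omega_t=z\Big\}.$$

Then $S_T=g$ and $S_0\le-f$. By Gronwall's lemma, $S$ is uniformly Lipschitz in $z$. Dynamic programming then gives $|S_t(z)-S_{t'}(z)|\le C(1+|z|)|t-t'|$, without the factor $1+|z|$ if $\beta=0$.

At points of differentiability, dynamic programming with constant $\zeta$ gives $\partial_tS+(\beta+\zeta)\cdot\nabla S-\gamma|\zeta|^2\le0$. Taking $\zeta=\nabla S/(2\gamma)$, we obtain

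$$\partial_tS+\beta\cdot\nabla S+|\nabla S|^2/(4\gamma)\le0\quad\text{a.e.}$$

Let $\tilde S$ be a spatial mollification of $S$ at scale $\varepsilon'$. By Jensen's inequality and the Lipschitz bound on $\beta$, the same inequality holds for $\tilde S$ with right side $C\varepsilon'$, for almost every $t$ and all $z$. Also $|\tilde S-S|\le C\varepsilon'$. Take $\eta=\nabla\tilde S$, integrate $\frac d{dt}\tilde S_t(\omega_t)$, and choose $\varepsilon'$ small. ∎

We use two standard dualities. Since $c$ is continuous and nonnegative, $\mathcal T_c(\pi_0,m)$ is the supremum of $\int f\,d\pi_0+\int g\,dm$ over continuous test pairs (Villani, 2009, Theorem 5.10). By (a), Lipschitz pairs suffice. The Donsker–Varadhan inequality states that $D_{\rm KL}(\mu\|\nu)\ge\int\psi\,d\mu-\ln\int e^\psi d\nu$ for $\psi\in L^1(\mu)$. It becomes an equality after taking the supremum over bounded continuous $\psi$.

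## B Proof of Proposition 2.1 (lifting a flow)

Write $\xi=y-v$, $\zeta=v-\beta$ and $\rho_t=m_t(z)\mathcal N(\xi)$. The momentum drifts in (1a) and (1b) are $a=w-\gamma(\xi+\zeta)$ and $b=w+\gamma(\xi+\zeta)$. From (3) and (5),

$$(\partial_t+y\cdot\nabla_z+w\cdot\nabla_y)\ln\rho=-(1-\alpha)\gamma|\zeta|^2-\nabla\cdot v-\gamma\,\xi\cdot\zeta.\tag{10}$$

**Non-explosion.** The function $m$ is bounded, since $\pi_0$ and $\nabla\cdot v$ are bounded and $\alpha\le1$. For large $C_0$, therefore,

$$H:=C_0(1+|z|^2)-\ln\rho\ge1+|z|^2+\tfrac12|\xi|^2.$$

Consider the equation with momentum drift $w+k_1\xi+k_2\zeta$, for constants $k_1,k_2$, in either time direction. By (10) and $|v|+|\zeta|\le C(1+|z|)$, its space-time generator applied to $H$ is at most $CH$. Hence it does not explode, and $\mathbb EH$ stays bounded on $[0,T]$ from any starting point. In particular, $w$ is admissible.

**The likelihood ratio.** We follow the reference-measure argument of Vargas et al. (2024, Proposition 2.2); see also Blessing et al. (2025). Let $\mathbb L$ be the law of $dZ=Y\,dt$, $dY=\sqrt{2\gamma}\,dW$ started from Lebesgue measure. For fixed $W$, the map $X_0\mapsto X_T$ preserves volume. So $\mathbb L$ is also the law of the backward free motion started from Lebesgue measure.

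In the absence of explosion, Girsanov's theorem applies by localisation. Allowing a general positive terminal density $\nu$ in (1b), it gives

$$\ln\frac{d\mathbb P}{d\mathbb L}=\ln\rho_0(X_0)+\int\frac{a\cdot\overrightarrow dY}{2\gamma}-\int\frac{|a|^2}{4\gamma}dt,\qquad \ln\frac{d\mathbb Q}{d\mathbb L}=\ln\nu(X_T)+\int\frac{b\cdot\overleftarrow dY}{2\gamma}-\int\frac{|b|^2}{4\gamma}dt.$$

We have $\int b\cdot\overleftarrow dY=\int b\cdot\overrightarrow dY+2\gamma\int\nabla_y\cdot b\,dt$ and $\nabla_y\cdot b=\nabla\cdot v+\gamma d$. Therefore

$$\ln\frac{d\mathbb P}{d\mathbb Q}=\ln\frac{\rho_0(X_0)}{\nu(X_T)}-\int(\xi+\zeta)\cdot(\overrightarrow dY-w\,dt)-\int(\nabla\cdot v+\gamma d)\,dt.$$

By Itô's formula and (10),

$$d\ln\rho_t(X_t)=-\big((1-\alpha)\gamma|\zeta|^2+\nabla\cdot v+\gamma\,\xi\cdot\zeta+\gamma d\big)dt-\xi\cdot(\overrightarrow dY-w\,dt).$$

Use this to eliminate $\ln\rho_0(X_0)$. The remaining stochastic integrand $\zeta_t(Z_t)$ has finite variation, so its forward and backward integrals agree. Substituting (1b), we obtain under $\mathbb Q$

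$$\ln\frac{d\mathbb P}{d\mathbb Q}=\ln\frac{\rho_T}{\nu}(X_T)-\sqrt{2\gamma}\int_0^T\zeta\cdot\overleftarrow dW-\alpha\gamma\int_0^T|\zeta|^2dt.\tag{11}$$

**Conclusion.** By (11), $(d\mathbb P/d\mathbb Q)^\alpha$ equals $(\rho_T/\nu)^\alpha(X_T)$ times the backward stochastic exponential of $-\alpha\sqrt{2\gamma}\int\zeta\cdot\overleftarrow dW$. This exponential has conditional mean one given $X_T$, because the tilted equation, with drift $b-2\alpha\gamma\zeta$, does not explode.

For $\nu=\pi_T\otimes\mathcal N$ we have $\rho_T/\nu=m_T/\pi_T$. Together with (4), this proves the claim for $\alpha<1$, $\alpha\ne0$.

For $\alpha=0$, the moment bound on $H$ shows that the stochastic integral in (11) has conditional mean zero. The negative part of $\ln(d\mathbb Q/d\mathbb P)$ is $\mathbb Q$-integrable, so conditioning on $X_T$ gives $R_0=\mathcal F_0(v)$.

For $\alpha=1$, apply (11) on $[0,t]$ with $\nu=\rho_t$. Then $\mathbb E_{\mathbb Q}[d\mathbb P/d\mathbb Q\mid X_t]=1$, so $X_t\sim\rho_t$ under $\mathbb P$. ∎

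## C Proofs for continuous time

### C.1 Proof of Theorem 3.1, part 1

Fix an admissible force, and let $a$ and $b$ be the drifts in (1). Then $b-a=2\gamma(y-\beta)$. Take a Lipschitz test pair and a field $\eta$ from Lemma A.1.

Along a path, $t\mapsto\eta_t(Z_t)$ is Lipschitz. The integral $\int\eta\cdot dY$ is thus defined pathwise and equals both Itô integrals. Put

$$M=\exp\int\Big(\frac{1-\alpha}{2\gamma}\eta\cdot(dY-a\,dt)-\frac{(1-\alpha)^2}{4\gamma}|\eta|^2dt\Big),$$

$$M'=\exp\int\Big(-\frac{\alpha}{2\gamma}\eta\cdot(dY-b\,dt)-\frac{\alpha^2}{4\gamma}|\eta|^2dt\Big).$$

As $\eta$ is bounded, $\mathbb E_{\mathbb P}[M\mid X_0]=\mathbb E_{\mathbb Q}[M'\mid X_T]=1$. Moreover,

$$\big(Me^{-(1-\alpha)f(Z_0)}\big)^\alpha\big(M'e^{-\alpha g(Z_T)}\big)^{1-\alpha}=e^{\alpha(1-\alpha)\Gamma},$$

where, by (9),

$$\Gamma=\int\Big(\eta\cdot(Y-\beta)-\frac{|\eta|^2}{4\gamma}\Big)dt-f(Z_0)-g(Z_T)\ge-\varepsilon.$$

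Normalise $Me^{-(1-\alpha)f(Z_0)}\mathbb P$ and $M'e^{-\alpha g(Z_T)}\mathbb Q$ to probability measures $\mathbb P'$ and $\mathbb Q'$. For $\alpha\notin\{0,1\}$,

$$0\le R_\alpha(\mathbb P',\mathbb Q')=\frac{\ln\int e^{-\alpha(\alpha-1)\Gamma}\,d\mathbb P^\alpha d\mathbb Q^{1-\alpha}}{\alpha(\alpha-1)}-\langle f\rangle_{1-\alpha,\pi_0}-\langle g\rangle_{\alpha,\pi_T}.$$

For either sign of $\alpha(\alpha-1)$, the fraction is at most $R_\alpha(\mathbb P,\mathbb Q)+\varepsilon$. Letting $\varepsilon\to0$ and using Lemma A.1(a) proves the bound.

For $\alpha=1$, we have under $\mathbb P$

$$\ln M'\ge f(Z_0)+g(Z_T)-\varepsilon-(2\gamma)^{-1/2}\int\eta\cdot\overrightarrow dW.$$

Apply the Donsker–Varadhan inequality to the right side plus $\psi(Z_T)$, with $\psi$ bounded and continuous. Writing $m=\mathrm{Law}_{\mathbb P}(Z_T)$, we get

$$R_1\ge\int f\,d\pi_0+\int g\,dm-\varepsilon+\int\psi\,dm-\ln\int e^\psi d\pi_T.$$

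Optimising over the test functions gives the first inequality in

$$R_1\ge J(m)\ge V_1,\tag{12}$$

and restricting to $\psi=-g$ gives the second. The case $\alpha=0$ follows from Remark 1. ∎

### C.2 Proof of Theorem 3.1, part 2

By Remark 1 we may assume $\alpha<1$. Part 1 and Proposition 2.1 give $V_\alpha\le\inf_wR_\alpha\le\inf_v\mathcal F_\alpha<\infty$.

Let $U(s)=(s^\alpha-1)/\alpha$, with $U=\ln$ if $\alpha=0$. This function is increasing and concave. Write $q^v=m^v_T/\pi_T$, so that $\int q^v\,d\pi_T\le1$. By (4), $\int U(q^v)\,d\pi_T=U(e^{-(1-\alpha)\mathcal F_\alpha(v)})$. It remains to show that

$$\sup_v\int U(q^v)\,d\pi_T\ge U(s_*),\qquad s_*:=e^{-(1-\alpha)V_\alpha}.\tag{13}$$

By hypothesis, $q^0:=q^{v^0}$ satisfies $U(q^0)\in L^1(\pi_T)$.

**Step 1: mixing flows.** Take finitely many spatially constant fields $v^i=\ell_i\in C_c^\infty((0,T);\mathbb R^d)$, $i\ge1$. Take nonnegative weights $\chi_i\in C_c^\infty(\mathbb R^d)$ with $\sum\chi_i\le1$. Let $n^i$ solve the equation in (3) with field $v^i$ and initial value $\chi_i\pi_0$. The resulting functions $q=\sum_in^i_T/\pi_T$ form a convex set $\mathcal D$ of bounded functions.

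We claim that for $q\in\mathcal D$ and $0<\lambda<1$ there is $v\in\mathcal V$, equal to $v^0$ outside a compact set, with

$$q^v\ge\lambda q^0+(1-\lambda)q.\tag{14}$$

Multiply each $n^i$ by $1-\lambda$. Let $n^0$ be the solution with field $v^0$ and initial value $(1-(1-\lambda)\sum\chi_i)\pi_0\ge\lambda\pi_0$. Set $n=\sum_{i\ge0}n^i>0$ and $v=\sum_{i\ge0}n^iv^i/n$. This field is smooth, vanishes at $t=0,T$, and equals $v^0$ outside a compact set. By Jensen's inequality,

$$\partial_tn+\nabla\cdot(nv)=-(1-\alpha)\gamma\sum_in^i|v^i-\beta|^2\le-(1-\alpha)\gamma|v-\beta|^2n.$$

Since $n_0=\pi_0$, comparison along the characteristics of $v$ gives $m^v\ge n$. This proves (14).

**Step 2: linear functionals on $\mathcal D$.** Fix $L>1$ and a Borel function $\kappa$ with values in $[1/L,L]$. For a spatially constant field $\ell$, put

$$G_\ell(z)=\kappa\Big(z+\int_0^T\ell\,dt\Big)e^{-(1-\alpha)A_\ell(z)}.$$

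Then $\int\kappa q\,d\pi_T=\sum_i\int\chi_iG_{\ell_i}\,d\pi_0$.

Let $G$ be the essential supremum of the family $(G_\ell)$. It is the supremum of a countable subfamily. Approximating indicators of finite partitions by the $\chi_i$, and using monotone convergence, we find

$$\sup_{q\in\mathcal D}\int\kappa q\,d\pi_T\ge\int G\,d\pi_0.$$

Fix $\varphi\in C_c^\infty(0,T)$ with integral one. Choose a countable family of fields $\ell$ as above, with integral zero, that is dense in the mean-zero subspace of $L^2(0,T)$. By Fubini's theorem, for almost every $(z,x)$ we have $G(z)\ge G_{\ell+x\varphi}(z)$ for all $\ell$ in this family. Since $\inf_\ell A_{\ell+x\varphi}(z)=c(z,z+x)$,

$$G(z)\ge\kappa(z')e^{-(1-\alpha)c(z,z')}\quad\text{for a.e. }(z,z').$$

In particular $1/L\le G\le L$ almost everywhere. Hence $f=-\ln G/(1-\alpha)$ and $g=\ln\kappa/(1-\alpha)$ form a test pair. With $\bar g=\langle g\rangle_{\alpha,\pi_T}$, the definition of $V_\alpha$ gives

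$$\int G\,d\pi_0\ge s_*e^{(1-\alpha)\bar g}.$$

Let $U^*(\kappa)=\sup_{s>0}[U(s)-\kappa s]$. Choosing $s=s_*e^{\bar g-g}$ pointwise shows that

$$\int U^*(\kappa)\,d\pi_T\ge U(s_*)-s_*e^{(1-\alpha)\bar g}.$$

Together, these bounds give

$$\sup_{q\in\mathcal D}\int\big(\kappa q+U^*(\kappa)\big)d\pi_T\ge U(s_*).\tag{15}$$

**Step 3: minimax.** Put $U_L(s)=\min_{1/L\le\kappa\le L}[\kappa s+U^*(\kappa)]$. This concave majorant of $U$ equals $U$ where $U'\in[1/L,L]$, and follows the tangent lines elsewhere.

The functions $\kappa$ form a convex, weakly compact subset of $L^2(\pi_T)$. The integral in (15) is convex and weakly lower semicontinuous in $\kappa$, and affine and continuous in $q$. Under these conditions the minimum and supremum can be exchanged (Sion, 1958). Thus

$$\sup_{q\in\mathcal D}\int U_L(q)\,d\pi_T\ge U(s_*).$$

Let $D_L=(U_L-U)\mathbf 1_{\{U'>L\}}$. It is nonincreasing, is bounded by $|U|$, and tends to zero pointwise as $L\to\infty$. Also $U(s)\ge U_L(s)-D_L(s)-s/L$. For $v$ as in (14), concavity and monotonicity therefore give

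$$\int U(q^v)\,d\pi_T\ge\lambda\int U(q^0)\,d\pi_T+(1-\lambda)\int U_L(q)\,d\pi_T-\int D_L(\lambda q^0)\,d\pi_T-\frac1L.$$

Take the supremum over $q$. Then let $L\to\infty$ by dominated convergence, and finally let $\lambda\to0$. This proves (13). ∎

### C.3 Proof of Corollary 3.2

Relative entropy has weakly compact sublevel sets, and $\mathcal T_c(\pi_0,\cdot)$ is convex and lower semicontinuous. So $J$ has a minimiser $m^*$. By (12) and Theorem 3.1, $\inf_wR_1=J(m^*)<\infty$.

Suppose $J(m)<\infty$, and let $m_s=(1-s)m^*+sm$. Convexity of $\mathcal T_c$ and the mixture identity for relative entropy give

$$J(m^*)\le J(m_s)\le(1-s)J(m^*)+sJ(m)-sD_{\rm KL}(m\|m_s).$$

Divide by $s$ and let $s\downarrow0$. By lower semicontinuity,

$$D_{\rm KL}(m\|m^*)\le J(m)-J(m^*).\tag{16}$$

This gives uniqueness and, with (12), the stated inequality.

The floor vanishes exactly when $\mathcal T_c(\pi_0,\pi_T)=0$. This happens exactly when some coupling is supported on the graph of the flow of $\beta$.

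Finally, let $\beta=0$ and $D_{\rm KL}(\pi_0\|\pi_T)<\infty$. If $m^*=\pi_T$, then (16) with $m=\pi_0$ forces $\mathcal T_c(\pi_0,\pi_T)=0$, so $\pi_0=\pi_T$. ∎

## D Proof of Theorem 3.3 (sharp threshold)

Constants may depend on the fixed data, test functions and flows, but not on $K$. Expectations refer to the forward chain. The assumptions imply that $|\ln\pi_T|$ grows at most quadratically. Hence $\mathcal F_1(0)=D_{\rm KL}(\pi_0\|\pi_T)<\infty$.

### D.1 The lower bound for small controls

Let $u\in\mathcal U(\Lambda_K)$ and $\epsilon=\Lambda_K\sqrt h\to0$. We may pass to a subsequence along which $\mathcal L_K(u)$ converges to a finite limit. For fixed $K$, all moments of the chain are finite.

Regard $r_k$ and $r_k'$ as functions of the path, through (6) and (7). Then

$$r_k+r_k'=2\gamma hY_k'+hE_k,\qquad E_k=u_k(Z_k,Y_k')-u_k(Z_k,Y_k)-\gamma(Y_k'-Y_k).\tag{17}$$

Put $\mathcal E=h\sum_k\mathbb E|Y_k'|^2$. The leapfrog equations and Gronwall's lemma give $h\sum_k\mathbb E|X_k|^2\le C(1+\mathcal E)$. Also $|E_k|\le C\Lambda_K\big(|r_k|+h\Lambda_K(1+|X_k|)\big)$. Therefore

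$$h\sum_k\mathbb E|E_k|^2\le C\epsilon^2(1+\mathcal E).\tag{18}$$

Let $\vartheta_k$ be functions of $(Z_k,Y_k')$ with at most linear growth. Under the backward law,

$$\exp\sum_k\Big(\frac{\vartheta_k\cdot r_k'}{2\gamma}-\frac{h|\vartheta_k|^2}{4\gamma}\Big)$$

has conditional mean one given $X_K$. For bounded continuous $\psi$, the Donsker–Varadhan inequality yields

$$\mathcal L_K\ge\mathbb E\psi(Z_K)-\ln\int e^\psi d\pi_T+\sum_k\mathbb E\Big[\frac{\vartheta_k\cdot r_k'}{2\gamma}-\frac{h|\vartheta_k|^2}{4\gamma}\Big].\tag{19}$$

First take $\psi=0$ and $\vartheta_k=2\gamma Y_k'$. Since $\mathbb E[Y_k'\cdot r_k]=2\gamma hd$, equations (17)–(19) give

$$\mathcal L_K\ge\gamma\mathcal E-2\gamma dT-C\epsilon(1+\mathcal E).$$

Thus $\mathcal E$ is bounded.

Next take $\vartheta_k=\eta_{t_k}(Z_k)$, with $\eta$ from Lemma A.1. Now $\mathbb E[\vartheta_k\cdot r_k]=0$, so the sum in (19) equals

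$$h\sum_k\mathbb E\big[\vartheta_k\cdot Y_k'-|\vartheta_k|^2/(4\gamma)\big]+O(\epsilon).$$

Apply (9) to the piecewise linear interpolation of $(Z_k)$. As $\eta$ is bounded and Lipschitz, the integral in (9) differs from this Riemann sum by at most $Ch^2\sum_k(1+|Z_k|^2+|Y_k'|^2)$. That error has expectation $O(h)$. Consequently,

$$\mathcal L_K\ge\mathbb E\psi(Z_K)-\ln\int e^\psi d\pi_T+\int f\,d\pi_0+\mathbb Eg(Z_K)-\varepsilon-o(1).$$

The laws of $Z_K$ are tight, because their relative entropies with respect to $\pi_T$ are at most $\mathcal L_K$. For any weak limit point $m$, pass to the limit and then optimise over $\psi,f,g,\varepsilon$. This gives $\lim\mathcal L_K\ge J(m)\ge J(m^*)$. If the limit equals $J(m^*)$, then $m=m^*$.

### D.2 Two families of controls

Fix a compactly supported $v\in\mathcal V$. Let $m$ and $w$ be given by (3) and (5) with $\alpha=1$ and $\beta=0$. Outside a compact set $m_t=\pi_0$, so $w$ has linear growth.

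Fix a unit vector $e$, and define the symmetric matrix field

$$B=-2\gamma\big(ve^\top+ev^\top-(v\cdot e)\,ee^\top\big),\qquad\text{so that}\quad Be=-2\gamma v.$$

For $\iota\in\{0,1\}$, set

$$u_k(z,y)=w_{t_k}(z,y)-F_k(z)+\iota\Big[(-1)^k\Big(\frac\delta he+\frac1\delta B_{t_k}(z)y\Big)-\gamma v_{t_k}(z)\Big].\tag{20}$$

These controls are gradients in $y$.

**Lemma D.1.** *Suppose $\delta=\delta_K$ satisfies $\epsilon:=\delta+\sqrt h/\delta\to0$. Then the controls (20) satisfy*

$$\mathcal L_K(u)\longrightarrow D_{\rm KL}(m_T\|\pi_T)+(1-\iota)\,\gamma\int_0^T\!\!\int|v_t|^2\,dm_t\,dt.$$

*Proof.* **The forward chain converges.** Realise $r_k=\sqrt{2\gamma}(W_{t_{k+1}}-W_{t_k})$. Let $X(t)$ solve (1a) with the same $X_0$ and $W$, and denote its drift by $\mathbf b=(y,w-\gamma y)$. Put

$$N_k=1+|X_k|,\qquad R=1+|X_0|+\sup_t|W_t|+\sqrt h\sum_k|r_k|.$$

By Gaussian concentration, $R$ has sub-Gaussian tails uniformly in $K$.

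Write $B_k$ and $v_k$ for the values at $(t_k,Z_k)$. For large $K$ we have $h\le\delta^2\le1$. Then (6) gives $|Z_{k+1}-Z_k|\le Ch(N_k+|r_k|)$ and

$$X_{k+1}-X_k=h\,\mathbf b(t_k,X_k)+(0,r_k+\iota\Delta_k)+O\big(h(\delta N_k+|r_k|)\big),\tag{21}$$

where $\Delta_k=(-1)^k(\delta e+\frac h\delta B_kY_k)-\gamma hv_k$.

For $\iota=1$ and even $k$, we have $Y_{k+1}-Y_k=\delta e+O(|r_k|+hN_k/\delta)$. Using $B_ke=-2\gamma v_k$,

$$\begin{aligned}\Delta_k+\Delta_{k+1}&=-\tfrac h\delta B_k(Y_{k+1}-Y_k)-\tfrac h\delta(B_{k+1}-B_k)Y_{k+1}-\gamma h(v_k+v_{k+1})\\&=O\Big(\tfrac h\delta|r_k|+\tfrac{h^2}{\delta^2}N_k+\tfrac{h^2}\delta(N_k+|r_k|)N_{k+1}\Big).\end{aligned}$$

A single unpaired term is $O(\delta N_k)$. Summing (21), and writing $N^*=\max_{k<n}N_k$, we obtain for both values of $\iota$

$$X_n=X_0+h\sum_{k<n}\mathbf b(t_k,X_k)+(0,\sqrt{2\gamma}\,W_{t_n})+\mathrm{err}_n,$$

$$|\mathrm{err}_n|\le C\Big(\epsilon+\frac h\delta(N^*+R)\Big)(N^*+R).$$

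As long as the errors up to step $n$ are at most $R$, Gronwall's lemma gives $N_n\le C_1R$, with $C_1$ independent of $K$. On the event $\{R\le h^{-1/2}\}$, the bound $N^*\le C_1R$ gives in turn $|\mathrm{err}_n|\le C(C_1+2)^2\epsilon R$, which is at most $R$ for large $K$. By induction, both bounds hold on this event for all $n$. Since $\mathbf b$ is locally Lipschitz, another application of Gronwall's lemma shows that

$$\max_k|X_k-X(t_k)|\to0\quad\text{in probability}.\tag{22}$$

The complementary event has probability at most $Ce^{-1/(Ch)}$. On it we use the crude consequence $\max_kN_k\le CKe^{C/\delta}R$ of (21). Since $1/\delta\le h^{-1/2}$, it follows that

$$\limsup_K\mathbb E\max_kN_k^4<\infty.\tag{23}$$

**The loss converges.** The leapfrog step preserves volume, so

$$\mathcal L_K=\mathbb E\ln\frac{(\pi_0\otimes\mathcal N)(X_0)}{(\pi_T\otimes\mathcal N)(X_K)}+\sum_k\frac{\mathbb E\big[|r_k'|^2-|r_k|^2\big]}{4\gamma h}.$$

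Put $G_k=\gamma I+\nabla_yu_k$, which depends only on $k$ and $Z_k$. Since $u_k$ is affine in $y$,

$$r_k'=-(I-hG_k)r_k+2\gamma hY_k+h^2G_k\big(u_k(X_k)-\gamma Y_k\big).$$

The $k$-th summand is therefore exactly

$$\mathbb E\Big[-h\operatorname{tr}G_k+\frac{h^2}2|G_k|_F^2+\gamma h\Big|Y_k+\frac h{2\gamma}G_k\big(u_k(X_k)-\gamma Y_k\big)\Big|^2\Big].$$

We treat the three terms in turn.

- We have $\operatorname{tr}G_k=\gamma d+(\nabla\cdot v)(t_k,Z_k)+\iota(-1)^k\operatorname{tr}B_k/\delta$. After pairing consecutive steps, the alternating part contributes $O(h/\delta)$ in total.
- The second term contributes $O(h/\delta^2)$ in total.
- In the third term, $\frac h{2\gamma}G_k(u_k-\gamma Y_k)=\frac\iota{2\gamma}B_ke+O(\epsilon N_k)=-\iota v_k+O(\epsilon N_k)$.

By (22) and (23), $\mathcal L_K$ converges to

$$\mathbb E\ln\frac{(\pi_0\otimes\mathcal N)(X(0))}{(\pi_T\otimes\mathcal N)(X(T))}+\int_0^T\mathbb E\big[\gamma|Y(t)-\iota v|^2-\gamma d-\nabla\cdot v\big]dt.$$

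By Proposition 2.1, $X(t)$ has density $m_t(z)\mathcal N(y-v_t(z))$. The Gaussian boundary terms cancel, and $\mathbb E|Y(t)-\iota v|^2=d+(1-\iota)\int|v_t|^2dm_t$. Finally,

$$\int m_T\ln m_T=\int\pi_0\ln\pi_0-\int_0^T\!\!\int\nabla\cdot v_t\,dm_t\,dt.$$

Substituting these identities proves the lemma. ∎

### D.3 Conclusion

For $\iota=0$, the controls (20) have bounded size, and their loss tends to $\mathcal F_1(v)$. By Theorem 3.1 with $v^0=0$ and Corollary 3.2, the infimum of $\mathcal F_1$ over compactly supported $v$ is $J(m^*)$. Together with Appendix D.1, this proves part 1.

For part 2, take $\iota=1$ and $\delta=\min(h\Lambda_K/2,h^{1/3})$. Then $\delta\to0$ and $\delta/\sqrt h\to\infty$. Moreover $\delta/h\le\Lambda_K/2$ and $1/\delta=o(\Lambda_K)$, so $u\in\mathcal U(\Lambda_K)$ for large $K$. By Lemma D.1, its loss tends to $D_{\rm KL}(\Phi_{T\#}\pi_0\|\pi_T)$.

This limit does not depend on the friction. Apply Theorem 3.1 and Corollary 3.2 with an auxiliary friction $\gamma'>0$. For every probability measure $\mu$, the infimum over compactly supported $v$ satisfies

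$$\inf_vD_{\rm KL}(\Phi_{T\#}\pi_0\|\pi_T)\le D_{\rm KL}(\mu\|\pi_T)+\frac{\gamma'}T\mathcal W_2^2(\pi_0,\mu).$$

Take $\mu$ to be $\pi_T$ conditioned on a ball. Let $\gamma'\to0$, and then let the radius tend to infinity. The infimum is zero, which proves part 2. ∎
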